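\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\nRA}{\ensuremath{\mathcal{RA}^{\N}}}
\newcommand{\FOLe}{\ensuremath{\mathcal{FOL}^{\varepsilon}}}
\newcommand{\ev}[1]{[#1]_{\I}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\some}[2]{(\exists #1\in #2)\,}
\newcommand{\flt}{\mathbin{\upharpoonright}}
\newcommand{\rr}{\mathit{rr}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}
\title{A Direct Proof of Codd's Theorem \\ with SQL Null Values}
\author{Claude}
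\date{Autonomous unpublished manuscript}

\begin{abstract}
Franconi and Tessaris extended Codd's theorem to SQL null values: relational algebra with nulls has the same expressive power as the domain independent fragment of a first-order logic whose relations hold partial tuples, and whose quantifiers never range over the null. Their proof passes through a second calculus over a decomposed schema, and through the classical theorem of Codd. We give a self-contained proof which uses neither. It rests on two short lists of identities, showing that a formula can be quantified over the rows of an expression, and that an expression can be filtered by a formula evaluated over the active domain. The proof covers the closed safe-range formulae of the original statement, and also domain independent open queries with nulls in their answers.
\end{abstract}
\end{frontmatter}

\section{SQL Null Values and Codd's Theorem}
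\label{sec:intro}

This paper gives a short proof of the main theorem of \citet{FT22}, which carries the equivalence of relational algebra and calculus \citep{Codd72} over to SQL null values. The algebra, \nRA, stores the null $\N$ as an entry of a tuple. In the calculus, \FOLe, the term $\N$ marks a missing argument and denotes no element of the domain. The theorem says that \nRA{} and the domain independent fragment of \FOLe{} are equally expressive.

To see what has to be proved, consider the table $\mathtt{emp}$ with columns \texttt{name} and \texttt{boss} and rows $\tup{\mathtt{ann},\mathtt{bob}}$ and $\tup{\mathtt{bob},\N}$, and two queries over it:
\begin{center}\small
\begin{tabular}{lll}
(1) & \texttt{SELECT boss FROM emp WHERE boss = boss} & $\{\mathtt{bob}\}$\\[1ex]
(2) & \texttt{SELECT boss FROM emp INTERSECT} & \\
    & \texttt{SELECT boss FROM emp} & $\{\mathtt{bob},\N\}$
\end{tabular}
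\end{center}
A selection never matches a null, while projections and set operations treat it like any other entry. This causes one difficulty in each direction.

\begin{itemize}
\item A column may hold $\N$ but a quantified variable may not, so projection is not existential quantification. We therefore translate the statement ``some row of $e$ satisfies $\varphi$'', and write no quantifier until a stored relation is reached. Projection becomes a substitution of variables. Null positions are enumerated only at stored relations, and the resulting closed formulae are safe-range by their shape.
\item The atom $\mathtt{emp}(y,\N)$ must match a null, which a selection cannot do. We translate relational atoms by the intersection of query (2), and equality atoms by the selection of query (1). After $\N$ and the constants have been placed in columns of their own, the induction does not mention nulls at all.
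\end{itemize}

The only earlier proof we know is that of \citet{FT22}, which develops their conference paper \citep{FT12}. From algebra to calculus, it separates null and non-null cases at singletons and selections, and enumerates null positions at every projection. For the converse, it splits each $n$-ary relation into $2^n$ null-free ones, translates the formula into a second calculus over this schema, applies the classical theorem for safe-range formulae, and translates the resulting expression back. A further classical result takes it from safe-range to domain independent formulae. The proof below needs no second schema or calculus, and no outside theorem. Safe-range normal form appears only at the end, to recover the wording of the original statement.

The techniques have well-known ancestors. The disjunction over null positions is taken from \citet{FT22}. Evaluation over the active domain is the textbook route to the null-free theorem \citep[Ch.~5]{AHV95}; a compact recent account is in \citet[Thm.~4.6]{Las26}. Passing a relation of current bindings down a formula is how correlated subqueries are translated by \citet{VV09}, and the two ways of comparing nulls are made explicit by \citet{GL17}. Our rules for quantifying over an expression resemble the normalisation rules for comprehensions \citep{Wong96}. The two lemmata together follow the pattern of two basic facts on rudimentary set functions \citep{Jensen72,Gandy74}: $\Delta_0$ formulae are closed under quantification over a rudimentary term, and $\Delta_0$ separation is rudimentary. What we contribute is the arrangement of these ideas into a direct proof in the presence of nulls.

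Sections~\ref{sec:algebra} and~\ref{sec:calculus} recall the two languages. Section~\ref{sec:equiv} states and proves the theorem, and Section~\ref{sec:discussion} comments on the proof.

\section{Instances and Algebra with Null Values}
\label{sec:algebra}

A signature consists of relation symbols, with arities $n\geq 0$, and a set $\C$ of constants. We take $\C$ to be non-empty; Remark~\ref{rem:conv} covers the other case. An \emph{interpretation} $\I$ has a non-empty domain $\Delta$ with $\N\notin\Delta$, a value $c^\I\in\Delta$ for each constant, and a relation $R^\I\subseteq(\Delta\cup\{\N\})^n$ for each $n$-ary symbol $R$. We put $\N^\I=\N$. A tuple with null entries is the same thing as a partial tuple, undefined at those positions, so one notation serves both languages. A \emph{database instance} is an interpretation satisfying the Standard Name Assumption, namely $c^\I=c$ for all $c\in\C$. Nothing is assumed to be finite.

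The expressions of \nRA{} and their answers are as follows, where $c\in\C$ and $v\in\C\cup\{\N\}$:
\begin{align*}
\ev{R}&=R^\I, &
\ev{\sigma_{i=j}\,e}&=\{a\in\ev{e}\mid a_i=a_j\neq\N\},\\
\ev{\tup{v}}&=\{\tup{v^\I}\}, &
\ev{\sigma_{i=c}\,e}&=\{a\in\ev{e}\mid a_i=c^\I\},\\
&&
\ev{\pi_{i_1,\dots,i_k}\,e}&=\{\tup{a_{i_1},\dots,a_{i_k}}\mid a\in\ev{e}\}\quad(k\geq 0),
\end{align*}
together with the ordinary product $e\times e'$ and, for equal arities, union $e\cup e'$ and difference $e-e'$. We write $e\cap e'$ for $e-(e-e')$. On database instances this is the algebra of \citet{FT22}. The answer $\ev{e}$ depends only on the interpretation of the symbols in $e$, and not on $\Delta$.

\section{Calculus and Queries with Null Values}
\label{sec:calculus}

The terms of \FOLe{} are the variables, the constants and $\N$. Formulae are built from atoms $R(t_1,\dots,t_n)$ and $t=t'$ with $\neg,\land,\lor,\exists,\forall$. Assignments are partial maps from variables to $\Delta$, and we write $\alpha(x)=\N$ when $\alpha$ is undefined at $x$. Thus each term $t$ has a value $t^\alpha\in\Delta\cup\{\N\}$, which is $\alpha(t)$ for a variable and $t^\I$ otherwise. Atoms are interpreted by
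\begin{align*}
\I,\alpha\models R(t_1,\dots,t_n) &\quad\text{iff}\quad \tup{t_1^\alpha,\dots,t_n^\alpha}\in R^\I,\\
\I,\alpha\models t=t' &\quad\text{iff}\quad t^\alpha=t'^{\,\alpha}\neq\N .
\end{align*}
The connectives are classical, and \emph{quantifiers range over $\Delta$ only}. We write $\true$ for $c=c$, with $c$ a fixed constant, and $\false$ for its negation. The original syntax does not allow $\N$ in an equality. Such an atom never holds, so we allow it during a translation and replace it by $\false$ at the end.

The truth of an atom depends only on the values of its terms. Hence capture-avoiding substitution obeys the usual law, also when some terms are null:
\begin{equation}
\I,\alpha\models\varphi[\bar t/\bar x]\quad\text{iff}\quad \I,\alpha[\bar x\mapsto\bar t^{\,\alpha}]\models\varphi. \tag{S}
\end{equation}
We abbreviate $s=t\lor(\neg\, s=s\land\neg\, t=t)$ as $s\equiv t$. This formula holds exactly when $s^\alpha=t^\alpha$, null or not. For tuples, $\bar s\equiv\bar t$ is the conjunction of the formulae $s_i\equiv t_i$; the empty conjunction is $\true$.

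\begin{definition}[Queries and domain independence]
A \emph{query} is a formula $\varphi$ with a list $\bar x=x_1,\dots,x_m$ of distinct variables containing its free variables. Its answer is
\[
\ev{\varphi}=\{a\in(\Delta\cup\{\N\})^m\mid \I,[\bar x\mapsto a]\models\varphi\}.
\]
It is \emph{domain independent} if it has the same answer over any two interpretations that differ only in their domains.\qed
\end{definition}

A closed formula is a query with $m=0$, whose answer is non-empty exactly when $\I\models\varphi$. In that case the definition is the one of \citet{FT22}; as there, it ranges over all interpretations.

\section{Equivalence of the Two Languages}
\label{sec:equiv}

We prove one proposition for each direction.

\begin{proposition}\label{prop:a2c}
For every \nRA{} expression $e$ of arity $n$ and every $n$-tuple $\bar t$ of terms there is a \FOLe{} formula $\Omega(e,\bar t)$, all of whose free variables occur in $\bar t$, such that for all $\I$ and $\alpha$:
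\[
\I,\alpha\models\Omega(e,\bar t)\quad\text{iff}\quad\bar t^{\,\alpha}\in\ev{e}.
\]
\end{proposition}

\begin{proposition}\label{prop:c2a}
For every domain independent \FOLe{} query $\varphi$ there is an \nRA{} expression $e$ such that $\ev{e}=\ev{\varphi}$ for all $\I$.
\end{proposition}

They give the theorem, in which (a) and (b) are the two statements that \citet{FT22} use to express the equivalence.

\begin{theorem}[Codd's theorem with null values]\label{th:main}
Every \nRA{} expression has the same answers as some domain independent \FOLe{} query, and conversely. Moreover, over database instances $\I$ with the Standard Name Assumption:
\begin{enumerate}
\item[(a)] for every expression $e$ of arity $n$ and every $\bar t\in(\C\cup\{\N\})^n$, there is a closed, domain independent, safe-range formula which holds in $\I$ iff $\bar t\in\ev{e}$;
\item[(b)] for every closed formula $\varphi$ which is domain independent or safe-range, there is an expression $e$ such that $\I\models\varphi$ iff $\ev{e}\neq\emptyset$.
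\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:a2c}, the query $\Omega(e,\bar x)$ has answer $\ev{e}$. For $\bar t$ as in (a), the formula $\Omega(e,\bar t)$ is closed and holds iff $\bar t^{\,\I}\in\ev{e}$, and standard names give $\bar t^{\,\I}=\bar t$. Both formulae are domain independent, since $\ev{e}$ does not depend on $\Delta$. The converse is Proposition~\ref{prop:c2a}, whose case $m=0$ gives (b). The two mentions of safe-range formulae are justified by Lemma~\ref{lem:safe}.\qed
\end{proof}

\subsection{From Expressions to Formulae}

\begin{definition}[Quantifying over an expression]
Let $e$ be an expression of arity $n$, let $\bar x$ be a list of $n$ distinct variables, and let $\varphi$ be a formula. The \FOLe{} formula $\some{\bar x}{e}\varphi$ is defined by recursion on $e$:
\begin{align}
\some{\bar x}{R}\varphi &\doteq \textstyle\bigvee_{A\subseteq\{1,\dots,n\}}\exists\bar x_A.\,\bigl(R(\bar x)\land\varphi\bigr)[\N/x_i: i\notin A] \tag{Q1}\\
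\some{x}{\tup{v}}\varphi &\doteq \varphi[v/x] \tag{Q2}\\
\some{\bar x}{\sigma_\theta\, e}\varphi &\doteq \some{\bar x}{e}(\theta(\bar x)\land\varphi) \tag{Q3}\\
\some{\bar x}{\pi_{i_1,\dots,i_k}\,e}\varphi &\doteq \some{\bar y}{e}\varphi[y_{i_1}/x_1,\dots,y_{i_k}/x_k] \tag{Q4}\\
\some{\bar x\bar z}{e\times e'}\varphi &\doteq \some{\bar x}{e}\some{\bar z}{e'}\varphi \tag{Q5}\\
\some{\bar x}{e\cup e'}\varphi &\doteq \some{\bar x}{e}\varphi\ \lor\ \some{\bar x}{e'}\varphi \tag{Q6}\\
\some{\bar x}{e-e'}\varphi &\doteq \some{\bar x}{e}\bigl(\varphi\land\neg\some{\bar y}{e'}\bar y\equiv\bar x\bigr) \tag{Q7}
\end{align}
Here $\bar x_A$ lists the $x_i$ with $i\in A$, and the variables $\bar y$ are fresh. The formula $\theta(\bar x)$ is $x_i=x_j$ when $\theta$ is $i=j$, and $x_i=c$ when $\theta$ is $i=c$.\qed
\end{definition}

\begin{lemma}\label{lem:quant}
$\I,\alpha\models\some{\bar x}{e}\varphi$ iff $\I,\alpha[\bar x\mapsto a]\models\varphi$ for some $a\in\ev{e}$. Every free variable of $\some{\bar x}{e}\varphi$ is free in $\varphi$ and not in $\bar x$.
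\end{lemma}

\begin{proof}
We use induction on $e$, for all $\bar x$, $\varphi$ and $\alpha$. In (Q1), by (S), the disjunct for $A$ says that $\varphi$ holds of some row of $R$ whose non-null positions are exactly $A$; every row has this form for one $A$. Clause (Q2) is an instance of (S). In (Q3), $\theta(\bar x)$ holds of a row exactly when the selection keeps it. In (Q4), by (S) and freshness, the substituted formula holds of a row $b$ exactly when $\varphi$ holds of $\tup{b_{i_1},\dots,b_{i_k}}$. Clauses (Q5) and (Q6) restate the definitions of product and union. In (Q7), by the inductive hypothesis, $\some{\bar y}{e'}\bar y\equiv\bar x$ holds of a row exactly when that row is in $\ev{e'}$. Each clause also preserves the claim on free variables.\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:a2c}]
Take $\Omega(e,\bar t)\doteq\some{\bar y}{e}\bar y\equiv\bar t$ with $\bar y$ fresh, and apply Lemma~\ref{lem:quant}.\qed
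\end{proof}

\begin{example}
By (Q4), the formula $\Omega(\pi_2\,\mathtt{emp},\N)$ is $\some{y_1y_2}{\mathtt{emp}}y_2\equiv\N$. Clause (Q1) expands it into four disjuncts, and the two that quantify $y_2$ are unsatisfiable. What remains is equivalent to $\mathtt{emp}(\N,\N)\lor\exists y_1.\,\mathtt{emp}(y_1,\N)$.\qed
\end{example}

\subsection{From Formulae to Expressions}

We eliminate $\lor$ and $\forall$ by De Morgan's laws, and first treat formulae whose only terms are variables.

\begin{definition}[Filtering by a formula]
Fix a unary expression $d$. Let $e$ be an expression of arity $n$, and let $\psi$ be a formula without constants or $\N$, whose free variables are among $x_1,\dots,x_n$. The \nRA{} expression $e\flt\psi$, of arity $n$, is defined by recursion on the length of $\psi$:
\begin{align}
e\flt(x_i=x_j) &\doteq \sigma_{i=j}\,e \tag{F1}\\
e\flt R(x_{i_1},\dots,x_{i_k}) &\doteq \pi_{1,\dots,n}\bigl((e\times R)\cap\pi_{1,\dots,n,i_1,\dots,i_k}\,e\bigr) \tag{F2}\\
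e\flt\neg\psi &\doteq e-(e\flt\psi) \tag{F3}\\
e\flt(\psi\land\chi) &\doteq (e\flt\psi)\flt\chi \tag{F4}\\
e\flt\exists x_{n+1}.\,\psi &\doteq \pi_{1,\dots,n}\bigl((e\times d)\flt\psi\bigr) \tag{F5}
\end{align}
In (F5) the bound variable is first renamed to $x_{n+1}$.\qed
\end{definition}

\begin{lemma}\label{lem:filter}
If $\ev{d}=\Delta$, then $\ev{e\flt\psi}=\{a\in\ev{e}\mid\I,[\bar x\mapsto a]\models\psi\}$.
\end{lemma}

\begin{proof}
We use induction on the length of $\psi$, for all $n$ and $e$. In (F1), both the atom and the selection ask for $a_i=a_j\neq\N$. In (F2), the intersection consists of the tuples $\tup{a_1,\dots,a_n,a_{i_1},\dots,a_{i_k}}$ with $a\in\ev{e}$ whose last $k$ entries form a row of $R$. Clauses (F3) and (F4) are immediate. In (F5), a row $a$ of $e$ is kept exactly when $\psi$ holds of $\tup{a_1,\dots,a_n,b}$ for some $b\in\ev{d}=\Delta$.\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:c2a}]
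Let $x_1,\dots,x_m$ be the variables of the query. Let $v_1,\dots,v_k$ list $\N$ and the constants of $\varphi$, with one constant added if $\varphi$ has none. Replacing each $v_j$ in $\varphi$ by a new variable $x_{m+j}$ gives a formula $\psi$ whose only terms are variables. With $R$ ranging over the relation symbols of $\varphi$ and $i$ over the positions of $R$, put
\begin{gather*}
u\doteq\bigcup_j\tup{v_j}\ \cup\ \bigcup_{R,i}\pi_i\,R,\qquad\qquad d\doteq\sigma_{1=1}\,u,\\
e\doteq\pi_{1,\dots,m}\bigl((\underbrace{u\times\dots\times u}_{m}\times\tup{v_1}\times\dots\times\tup{v_k})\flt\psi\bigr).
\end{gather*}
Given $\I$, the set $D=\ev{d}$ is a non-empty subset of $\Delta$, and $\ev{u}=D\cup\{\N\}$.

We may assume that $\Delta=D$. Indeed, first empty the relations not occurring in $\varphi$, and give the unlisted constants values in $D$. This changes none of $\ev{\varphi}$, $\ev{e}$ and $D$. All values of constants and all non-null entries now lie in $D$, so we can shrink the domain to $D$. This preserves $\ev{e}$ and $D$, and it preserves $\ev{\varphi}$ by domain independence.

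When $\Delta=D$, the product $u\times\dots\times u$ contains every $a\in(\Delta\cup\{\N\})^m$. By Lemma~\ref{lem:filter}, $a\in\ev{e}$ iff $\psi$ holds of $\tup{a_1,\dots,a_m,v_1^\I,\dots,v_k^\I}$. By (S), this means $a\in\ev{\varphi}$.\qed
\end{proof}

\begin{example}
For $\varphi=\exists y.\,\mathtt{emp}(y,\N)$, take the list $\N,\mathtt{ann}$ and put $s=\tup{\N}\times\tup{\mathtt{ann}}$. Then $\psi=\exists x_3.\,\mathtt{emp}(x_3,x_1)$, and $e$ is the zero-ary projection of
\[
(s\times d\times\mathtt{emp})\cap\pi_{1,2,3,3,1}(s\times d).
\]
On the table of Section~\ref{sec:intro}, this has the single row $\tup{\N,\mathtt{ann},\mathtt{bob},\mathtt{bob},\N}$, so $\varphi$ is true.\qed
\end{example}

\begin{remark}\label{rem:conv}
Two conventions were only for convenience. First, (F2) repeats columns in a projection, which the original definition does not forbid. Repetitions can be removed by iterating
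\[
\pi_{1,\dots,n,i}\,e=\sigma_{i=n+1}(e\times\pi_i\,e)\ \cup\ \bigl((e-\sigma_{i=i}\,e)\times\tup{\N}\bigr).
\]
Second, if $\C=\emptyset$, take $\true$ as a primitive atom, with $e\flt\true\doteq e$. The only new case is $D=\emptyset$ in the last proof. Each relation of $\varphi$ then holds at most the all-null tuple. By domain independence, $\ev{\varphi}$ also holds at most the all-null tuple, and is determined by which of those relations are empty. So it is computed from $\tup{\N}$ and a Boolean combination of the zero-ary tests $\pi_\emptyset R$. The test $\pi_\emptyset d$ chooses between this expression and $e$.\qed
\end{remark}

\subsection{Safe-Range Formulae}

The equivalence with the domain independent fragment is now proved. It remains to check the syntactic condition in (a) and (b), whose definition we recall from \citet[Sec.~5.4]{AHV95}.

A formula is put in an equivalent normal form by renaming bound variables apart, eliminating $\forall$, pushing negations down to atoms and existential quantifiers, and flattening. The set $\rr(\chi)$ of range-restricted variables is then defined as follows. For a relational atom, or an equality between a variable and a constant, it is the set of variables of the atom. For other atoms and for negations it is empty. For a disjunction it is the intersection over the disjuncts. For a conjunction it is the union over the conjuncts, closed under the conjuncts of the form $x=y$. Finally, $\rr(\exists\bar z.\,\chi)=\rr(\chi)\setminus\bar z$. A closed formula is \emph{safe-range} if $\bar z\subseteq\rr(\chi)$ for every subformula $\exists\bar z.\,\chi$ of its normal form.

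\begin{lemma}\label{lem:safe}
If $\bar t$ has no variables, then $\Omega(e,\bar t)$ is safe-range. Every closed safe-range formula is domain independent.
\end{lemma}

\begin{proof}
The quantifiers of $\Omega(e,\bar t)$ all come from (Q1), in blocks $\exists\bar z.\,(R(\bar s)\land\chi)$ where each variable of $\bar z$ occurs in $\bar s$. Substitution and normalisation preserve this shape, and $\bar z\subseteq\rr(R(\bar s))$. This proves the first claim.

For the second, let $\I$ and $\J$ differ only in their domains, and let $D$ consist of the values of the constants and the non-null entries of the relations. In either interpretation, if $\chi$ holds under an assignment $\alpha$ defined on its free variables, then $\alpha(x)\in D$ for all $x\in\rr(\chi)$: this is clear for atoms, and each rule for $\rr$ preserves it. So all witnesses for the quantifiers of a safe-range formula in normal form lie in $D$. By induction, each of its subformulae has the same truth value in $\I$ and $\J$ whenever its free variables are assigned values in $D$.\qed
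\end{proof}

\section{Discussion}
\label{sec:discussion}

Of the twelve clauses, only (Q1) enumerates null positions, and some such enumeration is forced by the calculus. A closed formula expressing that an $n$-ary relation $R$ is non-empty needs an $R$-atom for each of the $2^n$ sets of null positions. If one set were missing, the formula could not distinguish the empty relation from a single row with exactly those null positions. We have made no other attempt to keep the translations small.

The decomposed calculus of \citet{FT22} played no part in the proof, but statements (a) and (b) hold for it as well. Its atom $\widetilde R_A(\bar s)$ has, by definition, the truth condition of the $R$-atom with $\bar s$ in the positions of $A$ and $\N$ elsewhere. For closed formulae the two calculi therefore differ only in how atoms are written.

\end{document}
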